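# When Does It Pay to Keep the Holes Apart? Tight Bounds for Disjoint Ellipsoids in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

The piecewise predictors of Dekel and Shamir cut $k$ disjoint holes out of the data space and use a separate predictor in each. We determine the capacity of this model, up to absolute constants, when the holes are pairwise disjoint ellipsoids in $\mathbb R^n$ and $n\ge3$. For every $k\ge 1$, unions of $k$ such holes have VC dimension $\Theta(n^2k\log(2+k/n^2))$, whereas overlapping ellipsoids give $\Theta(n^2k\log 2k)$. For ellipsoidal holes, the factor $\log m$ in the Rademacher bound of Dekel and Shamir can be replaced by $\log(2+k/n^2)$, and the resulting bound is tight in the worst case.

## 1 Introduction

We ask how much data is needed to learn a predictor that treats several regions of the data space separately. For a concrete case, suppose that a classifier fails on a few clusters of inputs, each stretched along its own directions. A natural repair is to enclose each cluster in a ball of its own Mahalanobis metric, that is, an ellipsoid, and to train a new classifier there. Dekel and Shamir [6] call such regions *holes*. They show that $k$ disjoint holes from a class of VC dimension $d_{\mathcal G}$ contribute $O(\sqrt{kd_{\mathcal G}\log m/m})$ to the Rademacher complexity on $m$ examples.

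One might expect the logarithm to be an artifact. Disjoint holes never compete for a point, so their capacities might simply add. Alternatively, one might expect them to behave like arbitrary $k$-fold unions, which can cost an extra factor of $\log k$.

We show that for ellipsoids each expectation is correct in its own range. For all $n\ge3$ and $k\ge1$, each of $k$ disjoint ellipsoids in $\mathbb R^n$ contributes capacity of order

$$D(n,k)=n^2\ln\left(2+k/n^2\right).$$

Capacities therefore add, up to a constant, until the number of holes reaches the number of parameters of one hole. Beyond that point a logarithm appears, and for $k\ge n^{2+\Omega(1)}$ disjointness saves only a constant factor.

The lower bound starts from disjoint thin ellipsoids in $\mathbb R^3$ that follow arithmetic progressions. One ellipsoid in $\mathbb R^n$ can take part in order $n^2$ independent copies of this configuration, and a combinatorial design keeps different ellipsoids apart. The upper bound rests on a certificate of disjointness that survives random projection. A few projected coordinates suffice, with good probability, to narrow the hole containing a point down to four candidates. We finish by deriving the VC and Rademacher bounds.

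### 1.1 Related Work

Blumer et al. [4] bound the VC dimension of $k$-fold unions from a class of dimension $d$ by $O(dk\log 2k)$. Eisenstat and Angluin [8] show that some classes attain this order. Csikós, Mustafa and Kupavskii [5] prove $\Omega(nk\log k)$ for halfspaces in dimension $n\ge4$. Their bound transfers to balls of large radius [9], but those balls overlap.

Akama and Irie [1] show that ellipsoids have VC dimension $(n^2+3n)/2$, and placing copies far apart gives $\Omega(n^2k)$ for $k$ of them. To our knowledge, $\Omega(n^2k)$ and $O(n^2k\log 2k)$ were the best bounds for disjoint ellipsoids. We improve both. We also know of no earlier $\Omega(n^2k\log k)$ bound for overlapping ellipsoids. General bounds for piecewise and aggregated predictors appear in [3, 12]. They do not use the geometry of disjoint regions.

Several of our tools are classical. We use Rödl's semirandom method [14], with equalizing deletions in the manner of [2]. Our certificate of disjointness is a form of the Perram–Wertheim contact function [13], or of the S-lemma. We also use Johnson–Lindenstrauss projections [11], Warren's bound on sign patterns [15], and Dudley's subsampling and chaining arguments [7].

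## 2 The Shattering Construction

An *ellipsoid* is a set $\{x\in\mathbb R^n:\|M(x-z)\|\le1\}$ with $M$ invertible. Disjointness always means disjointness in $\mathbb R^n$, not merely on a sample. Let $V(n,k)$ be the VC dimension of unions of at most $k$ pairwise disjoint ellipsoids, and let $V^*(n,k)$ be the same quantity with overlaps allowed. We write $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive absolute constants whose values may change.

Three observations will be useful.

- An ellipsoid in a lower-dimensional affine subspace (a *flat*) can be thickened by an arbitrarily small amount. This preserves disjointness and intersections with a finite set.
- Both $V$ and $V^*$ are superadditive in $k$, since shattered sets can be placed far apart. Hence $V(n,k)/k\ge V(n,k_0)/(2k_0)$ for $k\ge k_0$, and likewise for $V^*$.
- The points $(e_a+e_b)/\sqrt2$, $a<b$, are shattered by the ellipsoids $\|x\|^2+\eta\sum_{a<b}\pm x_ax_b\le1$ with small $\eta>0$.

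The last two observations give

$$V^*(n,k)\ge V(n,k)\ge k\binom n2. \tag{1}$$

The logarithm comes from the following configuration, which is constructed in Supplement A.

**Lemma 1.** *There is an absolute constant $s_0$ such that, for each integer $s\ge s_0$, there are ellipsoids $K_1,\dots,K_L\subset\mathbb R^3$ with $1\le L\le16^s$, and a finite set $P\subset\mathbb R^3$ with $|P|\ge csL$, having the following property. Every subset of $P$ is cut out by a union of pairwise disjoint translates $K_1+t_1,\dots,K_L+t_L$.*

The shapes in Lemma 1 are fixed and only their positions vary. This matters because parallel sections of one ellipsoid have the same shape, while their positions can be controlled independently.

**Theorem 1.** *For all $n\ge3$ and $k\ge1$,*
$$V(n,k)\ge c\,kD(n,k)\qquad\text{and}\qquad V^*(n,k)\ge c\,n^2k\ln 2k.$$

*Proof.* If $n<10$, apply Lemma 1 with $s=\lfloor\log_{16}k\rfloor$ and superadditivity, or use (1) when $s<s_0$. Now let $n\ge10$ and $d=\lfloor n/10\rfloor$. Fix $s\ge s_0$ and the objects of Lemma 1, with each $K_l$ centered at the origin.

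*Cells and flats.* For a finite index set $I$, take coordinates $w_\alpha\in\mathbb R$, $y_\alpha\in\mathbb R^3$ and $z_\beta\in\mathbb R$, where $\alpha,\beta\in I$. For $A,B\subseteq I$, let $F(A,B)$ consist of the points for which $w$ and $y$ are supported on $A$, $z$ is supported on $B$, and $\sum w_\alpha=\sum z_\beta=1$. Then

$$F(A,B)\cap F(A',B')=F(A\cap A',B\cap B'), \tag{2}$$

and $F(A,B)$ is empty if $A$ or $B$ is empty.

The *cell* $F(\{\alpha\},\{\beta\})$ is a copy of $\mathbb R^3$ with coordinate $y_\alpha$. Put a copy of $P$ in every cell. Given any subset of these points, Lemma 1 supplies disjoint translates of $K_1,\dots,K_L$ in each cell that cut out the required part.

*One ellipsoid serves $d^2$ cells.* Let $|A|=|B|=d$, so that $F(A,B)$ has dimension $5d-2$. Fix $l$ and write $K_l=\{y:\|My\|\le1\}$. Let $t_{\alpha\beta}$ be its translation vector in cell $(\alpha,\beta)$. On $F(A,B)$ define

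$$q=\sum_{\alpha\in A}\|My_\alpha\|^2+\sum_{\alpha\in A,\,\beta\in B}z_\beta\Big(w_\alpha\big(\|Mt_{\alpha\beta}\|^2-1\big)-2\langle My_\alpha,Mt_{\alpha\beta}\rangle\Big)+\Gamma\big(\|w\|^2+\|z\|^2-2\big).$$

The first sum is positive definite in $y$, and every term of the second sum contains a $z$ coordinate. For large $\Gamma$, the quadratic part of $q$ is therefore positive definite. On cell $(\alpha,\beta)$ we have $q=\|M(y_\alpha-t_{\alpha\beta})\|^2-1$. Thus $\{q\le0\}$ is an ellipsoid in $F(A,B)$ that meets each of its $d^2$ cells in the prescribed translate of $K_l$. By (2), it meets no other cell.

*Keeping the ellipsoids apart.* Choose a prime $Q$ between $\max(d,L)$ and $2\max(d,L)$. Let $I=[d]\times\mathbb Z_Q$ and

$$A_{l,u}=\{(a,u+la):a\in[d]\}\qquad(l\in[L],\ u\in\mathbb Z_Q).$$

For fixed $l$, these sets partition $I$. Two sets with different values of $l$ share at most one element.

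For every triple $(l,u,v)$, build the ellipsoid for $K_l$ in $F(A_{l,u},A_{l,v})$. This gives $k_0=LQ^2$ ellipsoids. Each cell receives each of its $L$ translates exactly once, so the union cuts out the required subset.

By (2), two ellipsoids with the same $l$ lie in disjoint flats. The flats of two ellipsoids with different $l$ meet in at most one cell, and there the ellipsoids are disjoint translates. Hence all $k_0$ ellipsoids are pairwise disjoint.

*Reducing the dimension.* The affine hull of any two of our flats has dimension at most $10d-3\le n$. A generic linear map to $\mathbb R^n$ is injective on each of these finitely many hulls. It preserves disjointness, and it preserves membership of the data points because each lies in one of the flats. After thickening,

$$V(n,k_0)\ge d^2Q^2|P|\ge c\,d^2sk_0,\qquad k_0\le4d^2L^3\le4d^2\,2^{12s}.$$

Take $s=\lfloor\frac1{12}\log_2(k/(4d^2))\rfloor$ and apply superadditivity. If this $s$ is below $s_0$, then $k=O(n^2)$ and (1) suffices.

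When overlaps are allowed, take $|I|=d$ and build all $L$ ellipsoids in $F(I,I)$. This gives $V^*(n,L)\ge cd^2sL$. Take $s=\lfloor\log_{16}k\rfloor$ and finish in the same way. ∎

## 3 An Efficient Encoding

Our construction needs at least $d^2$ ellipsoids before it gains anything. We now show that every construction has this limitation.

Fix a sample $x_1,\dots,x_m$. Disjoint ellipsoids $E_1,\dots,E_k$ define an *owner map* $\pi:[m]\to\{0,\dots,k\}$, where $\pi(t)=j$ if $x_t\in E_j$, and $\pi(t)=0$ if no ellipsoid contains $x_t$. The distance between two maps is the fraction of indices on which they differ. An *$\varepsilon$-cover* is a set of maps that contains a map within distance $\varepsilon$ of every owner map.

Write $E_j=\{q_j\le0\}$, where $q_j(x)=\|M_j(x-z_j)\|^2-1$. Disjointness has the following certificate.

**Lemma 2.** *For $i\ne j$, there are $\lambda_{ij},\lambda_{ji}>0$ and a point $p_{ij}=p_{ji}$ such that, for all $x$,*

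$$\lambda_{ij}q_i(x)+\lambda_{ji}q_j(x)=1+\lambda_{ij}\|M_i(x-p_{ij})\|^2+\lambda_{ji}\|M_j(x-p_{ij})\|^2. \tag{3}$$

*Proof.* Let $p_{ij}$ minimize $\max(q_i,q_j)$. By disjointness, the minimum $\mu$ is positive. The gradient of either quadratic vanishes only where its value is $-1$. Optimality therefore forces both values to equal $\mu$, and some convex combination of the gradients, with positive coefficients, to vanish. Expand the same combination of $q_i,q_j$ around $p_{ij}$ and divide by $\mu$. ∎

The right side of (3) has no cancellation, so a random projection approximates it multiplicatively. The next lemma shows that such approximations nearly identify the owner.

Given a finite index set $J$ and positive numbers $\lambda_{ij}$ and $b_{ij}=b_{ji}$, call $a\in J$ *plausible* if there is a *witness* $y\in\mathbb R^J$ with $y_a\le0$ and

$$0.9\,b_{ij}\le\lambda_{ij}y_i+\lambda_{ji}y_j\le1.1\,b_{ij}\qquad\text{for all distinct }i,j\in J. \tag{4}$$

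**Lemma 3.** *At most four indices are plausible.*

*Proof.* Suppose five are, and let $y$ be a witness for one of them. By (4), $y$ is positive on the other four. Orient each pair of these four so that $a\to i$ implies $\lambda_{ai}y_a\ge\lambda_{ia}y_i$. There are six pairs, so some $a$ has two out-neighbors $i,j$.

Let $y'$ be a witness for $a$. Then $\lambda_{ia}y_i\le0.55\,b_{ai}$ and $\lambda_{ia}y'_i\ge0.9\,b_{ai}$, so $y_i'\ge1.6\,y_i$. Likewise $y_j'\ge1.6\,y_j$. Consequently $\lambda_{ij}y_i'+\lambda_{ji}y_j'\ge1.44\,b_{ij}$, contradicting (4). ∎

We use two standard estimates. If $G$ has $r$ rows and independent $N(0,1/r)$ entries, then for every vector $v$,

$$\Pr\Big(\big|\|Gv\|^2-\|v\|^2\big|>\tfrac1{20}\|v\|^2\Big)\le2e^{-cr}. \tag{5}$$

Also, $t\ge N$ polynomials of degree at most $\delta$ in $N$ real variables have at most $(8e\delta t/N)^N$ sign patterns, zeros included [15, 10]. Together with the trivial bound $3^t$, this shows that $O(m)$ polynomials of bounded degree have at most

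$$\exp\big(CN\ln(2+m/N)\big) \tag{6}$$

sign patterns, for every $N\ge1$.

Applying Lemma 3 to all the ellipsoids at once would lose logarithmic factors in both estimates. We avoid this loss by running a knockout tournament.

**Theorem 2.** *For all $n,k\ge1$, every sample and every $\varepsilon\in(0,1]$, the owner maps have an $\varepsilon$-cover of size at most $\exp\big(CkD(n,k)\ln^2(2/\varepsilon)\big)$.*

*Proof.* Let $g=2^T$ be the largest power of two not exceeding $\min(k,n^2)$, and put $\Lambda=\ln(2+m/(n^2g))$.

*The tournament.* At level $l\in\{0,\dots,T\}$, split $[k]$ into consecutive groups of size $g_l=2^{-l}g$, with the last group possibly shorter. There are at most $2k/g_l$ groups. For each sample point and each group, we keep a list of at most four members of the group. At level $T$, each list consists of the group's only member.

To pass from level $l+1$ to level $l$, draw a fresh matrix $G$ as in (5), with $r_l=\lceil C_0(l+1)\ln(2/\varepsilon)\rceil$ rows. For a point $x$ and a group, let $J$ be the union of the lists of its subgroups, so that $|J|\le8$. Keep the indices of $J$ that are plausible for the weights of Lemma 2 and the numbers

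$$b_{ij}=1+\lambda_{ij}\|GM_ix-GM_ip_{ij}\|^2+\lambda_{ji}\|GM_jx-GM_jp_{ij}\|^2. \tag{7}$$

By Lemma 3, at most four remain.

Suppose the owner of $x$ belongs to $J$. The set $J$ is independent of $G$, and (7) involves at most 56 vectors $M_i(x-p_{ij})$. If $G$ preserves their squared norms to within $1/20$, then (3) shows that $(q_i(x))_{i\in J}$ is a witness for the owner. For a large absolute constant $C_0$, the owner is therefore dropped at this level with probability at most $\varepsilon2^{-l-1}$.

Summing over levels, the expected number of points that lose their owner is at most $\varepsilon m$. For each tuple of ellipsoids, fix matrices for which at most $\varepsilon m$ points do.

*Counting the lists.* Fix the lists at level $l+1$ and one group at level $l$. Regard the entries of $GM_i$, the entries of $GM_ip_{ij}$, and the weights $\lambda_{ij}$ in this group as free variables. Their number is at most

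$$N_l=2r_lg_l(n+g_l).$$

The expressions (7) are cubic in these variables. Since $|J|\le8$, quantifier elimination over the reals expresses plausibility through the signs of boundedly many polynomials of bounded degree in the $\lambda_{ij}$ and $b_{ij}$. Thus (6), with $N=N_l$, bounds the number of possibilities for the group's $m$ new lists.

Since $N_l\ge g_l^2$,

$$\ln(2+m/N_l)\le\Lambda+l\ln4+\ln(n^2/g)\le C\Lambda(l+1)\ln(en^2/g).$$

Multiplying over groups and levels, the logarithm of the number of possible final systems of lists is at most

$$Ck\Lambda\ln\frac2\varepsilon\,\ln\frac{en^2}{g}\sum_{l<T}(l+1)^2\big(n+2^{-l}g\big)\le Ckn^2\Lambda\ln\frac2\varepsilon.$$

For the last inequality, note that the sum is $O(nT^3+g)$, that $T\le2\log_2n$, and that $g\ln(en^2/g)\le n^2$.

*Counting the owners.* Given the final lists, let $X_j$ be the set of sample indices whose lists contain $j$. Then $\sum_j|X_j|\le8mk/g$. A quadratic has at most $3n^2$ coefficients, so by (6) there are at most $\exp(Cn^2\ln(2+|X_j|/n^2))$ possibilities for the part of $X_j$ that lies in $E_j$. By concavity, the product over $j$ is at most $\exp(Ckn^2\Lambda)$.

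Assign owner $j$ to that part of $X_j$, and assign $0$ to all remaining indices. This map is correct except at points that lost their owner. We have constructed an $\varepsilon$-cover of size at most

$$\exp\Big(Ckn^2\ln\frac2\varepsilon\,\ln\Big(2+\frac m{n^2g}\Big)\Big). \tag{8}$$

*Removing $m$.* Take a maximal set of owner maps at pairwise distances greater than $\varepsilon$. It is an $\varepsilon$-cover, and we may assume that its size $W$ is at least 2. Draw $m'=\lceil16\varepsilon^{-1}\ln W\rceil$ sample indices independently and uniformly. By the Chernoff bound, a given pair of maps has distance at most $\varepsilon/2$ on these indices with probability at most $e^{-\varepsilon m'/8}\le W^{-2}$.

Some draw therefore leaves all distances above $\varepsilon/2$, and every $(\varepsilon/4)$-cover on that subsample has at least $W$ elements. By (8), the number $u=\ln W/(kn^2)$ satisfies

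$$u\le C\ln\frac2\varepsilon\,\ln\Big(2+\frac{Cuk}{\varepsilon g}\Big).$$

Use $k/g\le2\max(1,k/n^2)$ and the inequality $a\ln(2+u)\le u/2+Ca\ln(2+a)$, valid for $a\ge1$. They give $u\le C\ln^2(2/\varepsilon)\ln(2+k/n^2)$. ∎

## 4 Sample Complexity of Ellipsoidal Holes

We can now identify the capacity of the holes themselves.

**Theorem 3.** *For all $n\ge3$ and $k\ge1$, with absolute implied constants,*

$$V(n,k)=\Theta\big(n^2k\ln(2+k/n^2)\big),\qquad V^*(n,k)=\Theta\big(n^2k\ln2k\big).$$

*Proof.* Theorem 1 gives both lower bounds. Ellipsoids have VC dimension $O(n^2)$, so the upper bound on $V^*$ follows from [4].

Suppose disjoint unions shatter $m$ points. Replacing every nonzero owner by 1 turns a $1/4$-cover of the owner maps into a $1/4$-cover of $\{0,1\}^m$. By Hoeffding's inequality, such a cover has at least $e^{m/8}$ elements. Theorem 2 gives $m\le CkD(n,k)$. ∎

Next we put predictors in the holes. Let $\mathcal E_n$ be the class of ellipsoids in $\mathbb R^n$, and let $\mathcal H$ be a class of functions $\mathbb R^n\to[-1,1]$. Following [6], $\mathcal H\otimes^k\mathcal E_n$ consists of the functions $\sum_{j=1}^kh_j\mathbf 1_{E_j}$, with $h_j\in\mathcal H$ and pairwise disjoint $E_j\in\mathcal E_n$. The empirical Rademacher complexity of a class $\mathcal F$ is

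$$\mathcal R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{t=1}^m\sigma_tf(x_t),$$

where the $\sigma_t$ are independent uniform signs. As in [6], we assume that

$$\mathcal R_m(\mathcal H)\le\sqrt{d_{\mathcal H}/m}\quad\text{on every sample of every size }m. \tag{9}$$

Theorem 1 of [6] gives $\mathcal R_m(\mathcal H\otimes^k\mathcal E_n)\le C\sqrt{k(d_{\mathcal H}+n^2\ln m)/m}$. This is informative only for $m$ of order at least $n^2k$, where its logarithm is of order at least $\ln(n^2k)$. The correct logarithm is the one in Theorem 3.

**Theorem 4.** *Let $n\ge3$ and $k,m\ge1$. Under (9), on every sample,*

$$\mathcal R_m(\mathcal H\otimes^k\mathcal E_n)\le C\min\left\{1,\sqrt{\frac{k\big(d_{\mathcal H}+n^2\ln(2+k/n^2)\big)}m}\right\}.$$

*Conversely, for every integer $d_{\mathcal H}\ge1$, there are a class $\mathcal H$ satisfying (9) and a sample of size $m$ for which the reverse inequality holds with $c$ in place of $C$.*

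Supplement B contains the proof. Adding a predictor from $\mathcal H$ outside the holes preserves the order of the upper bound, since the resulting class has complexity at most $\mathcal R_m(\mathcal H)+2\mathcal R_m(\mathcal H\otimes^k\mathcal E_n)$ [6].

## 5 Discussion

For ellipsoids in dimension at least three, disjointness has the effect of dividing $k$ by $n^2$ inside the logarithm. In particular, the bound of [6] cannot be improved in general to $C\sqrt{k(d_{\mathcal H}+d_{\mathcal G})/m}$. That bound already fails for constant predictors on ellipsoids in $\mathbb R^3$. It does hold for ellipsoids whenever $k=O(n^2)$.

The two proofs explain the threshold in the same way. In the construction, each ellipsoid visits order $n^2$ cells and can share only one of them with any other ellipsoid. In the encoding, each pair of ellipsoids is summarized by a few numbers. Interactions between pairs therefore start to matter when their number, about $k^2$, exceeds the number of parameters, about $n^2k$.

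Our lower bounds concern worst-case samples and do not cover the plane. We have not tried to optimize the constants.

## References

[1] Y. Akama and K. Irie. VC dimension of ellipsoids. arXiv:1109.4347, 2011.

[2] N. Alon, J. H. Kim, and J. Spencer. Nearly perfect matchings in regular simple hypergraphs. *Israel J. Math.*, 100, 1997.

[3] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763, 2021.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

[5] M. Csikós, N. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 20, 2019.

[6] O. Dekel and O. Shamir. There's a hole in my data space: Piecewise predictors for heterogeneous learning problems. In *AISTATS*, 2012.

[7] R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6, 1978.

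[8] D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Inform. Process. Lett.*, 101, 2007.

[9] Generalization bounds in geometric machine learning with applications to active learning, Appendix A.3. arXiv:2612.33968, 2026.

[10] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[11] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

[12] F. Lauer. Error bounds for piecewise smooth and switching regression. arXiv:1707.07938, 2017.

[13] J. Perram and M. Wertheim. Statistical mechanics of hard ellipsoids. I. Overlap algorithm and the contact function. *J. Comput. Phys.*, 58, 1985.

[14] V. Rödl. On a packing and covering problem. *European J. Combin.*, 6, 1985.

[15] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

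## Supplementary Material

### A Proof of Lemma 1

Throughout, $s$ is sufficiently large. We show that a random subset of a suitable grid often contains disjoint segments' worth of $s$-term progressions covering a constant fraction of the grid.

**The progressions.** Put $b=\lceil\log_2s\rceil$ and $N=8^s$. Choose distinct $\tau_1,\dots,\tau_s\in\{0,1\}^b$, and define

$$\mathcal V_t=\{0,\dots,2^s-1\}^3\times\{\tau_t\},\qquad U_a=\{0,\dots,as2^s-1\}^3\times\{0,\dots,as-1\}^b.$$

Let $U=U_{b+3}$ and $P_0=\{0,\dots,s-1\}\times U_{b+4}$. Then

$$L:=|U|=((b+3)s)^{b+3}N\le16^s,\qquad |P_0|\le3sL.$$

For $u\in U$ and a direction $v\in\mathcal V_t$, the set $\{(j,u+jv):0\le j<s\}\subset P_0$ is a *progression of type $t$*. Its *segment* is its convex hull, which contains no further point of $P_0$. There are $LN$ progressions of each type. A point lies in at most $N$ progressions of each type, and two distinct progressions share at most one point.

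The segments for $(u,v)$ and $(u',v')$ meet exactly when $u-u'=x(v'-v)$ for some real $x\in[0,s-1]$. This has two consequences.

1. If the types differ, some coordinate of $v'-v$ is $\pm1$, so $x$ is an integer. Such segments meet only if the progressions share a point.
2. A segment meets at most $14sN$ others of its type. Indeed, distinct parallel segments are disjoint. If $v'\ne v$ and the coordinates of $v'-v$ have greatest common divisor $g$, then $gx$ is an integer, leaving at most $sg$ choices of $u'$. For each $g<2^s$ there are at most $\lceil2^s/g\rceil^3\le8N/g^3$ such $v'$. Finally, $8\sum_g g^{-2}<14$.

Partition $U$ into blocks of size $sN$. A *class* consists of the progressions with a given direction and with $u$ in a given block. There are $L$ classes, and the members of a class are translates of one another.

Two distinct progressions of the same type *clash* if their segments meet or they belong to the same class. Each progression clashes with at most $15sN$ others. Call a family of progressions *admissible* if its segments are pairwise disjoint and it uses each class at most once.

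**The random process.** Let $S_0$ be a uniformly random subset of $P_0$. Set $\kappa=1/(100s)$ and $\rho_t=\frac12(1-\kappa)^t$, so that $\rho_t\ge0.495$ for $t\le s$. In round $t=1,\dots,s$, write

$$\rho=\rho_{t-1},\qquad\mu=N\rho^{s-1}\ge3^s,\qquad\theta=\kappa/(2\mu).$$

A progression of type $t$ is *live* if it lies in $S_{t-1}$. It is *eligible* if it is live and each of its points lies in at most $2\mu$ live progressions of type $t$. Mark each eligible progression independently with probability $\theta$.

Let $d_x\le2\mu$ be the number of eligible progressions through $x\in S_{t-1}$. Give $x$ an independent coin with success probability $(1-\kappa)(1-\theta)^{-d_x}$, which is at most 1. Let $S_t$ consist of the points of $S_{t-1}$ whose coins succeed and which lie in no marked progression.

Fix $X\subseteq P_0$ with $|X|\le3s$. Given $S_{t-1}\supseteq X$, the probability that $X\subseteq S_t$ equals $(1-\kappa)^{|X|}(1-\theta)^{-R}$, where

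$$0\le R=\sum_{e\text{ eligible}}(|e\cap X|-1)_+\le\binom{|X|}2\le5s^2.$$

The middle inequality holds because two points lie in at most one progression. Since $\theta\le3^{-s}$, multiplying over rounds gives

$$\rho_t^{|X|}\le\Pr(X\subseteq S_t)\le(1+2^{-s})\rho_t^{|X|}\qquad(0\le t\le s). \tag{10}$$

**Progress in one round.** Condition on a progression $e$ of type $t$ being live, and fix $x\in e$. Let $Y$ count the other live progressions of type $t$ through $x$. Progressions through $x$ are disjoint apart from $x$. By (10), each is live with conditional probability $(1+O(2^{-s}))\rho^{s-1}$, and each pair with conditional probability $(1+O(2^{-s}))\rho^{2s-2}$. Hence

$$\mathbb EY\le(1+2^{-s})\mu,\qquad\operatorname{Var}Y\le\mathbb EY+O(2^{-s}\mu^2)=O(2^{-s}\mu^2).$$

Chebyshev's inequality gives $\Pr(Y+1>2\mu)=O(2^{-s})$. By a union bound over $x\in e$, the progression $e$ is eligible with conditional probability at least $1/2$.

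The expected number of marked progressions is therefore at least $\frac12LN\rho^s\theta=L\rho\kappa/4$. Two distinct progressions contain at least $2s-1$ points in total. By (10), the expected number of ordered clashing pairs of marked progressions is at most

$$LN\cdot15sN\cdot(1+2^{-s})\rho^{2s-1}\theta^2\le0.16\,L\rho\kappa/4.$$

Keep the marked progressions that clash with no other marked progression. Their expected number is at least $0.84\,L\rho\kappa/4\ge L/(1000s)$.

**Shattering.** Progressions kept in different rounds share no point, so their segments are disjoint by consequence 1. The progressions kept in all rounds thus form an admissible family contained in $S_0$. This family has at most $L$ members, and at least $L/1000$ in expectation. With probability at least $1/2000$, it has at least $L/2000$ members and covers at least $sL/2000$ points.

A fixed set of at least $sL/2000$ points lies in $S_0$ with probability at most $2^{-sL/2000}$. Admissible families therefore have at least $2^{sL/2000}/2000$ distinct unions. If these unions have VC dimension $\nu$, Sauer's lemma bounds their number by $(3esL/\nu)^\nu$. It follows that they shatter a set of at least $csL$ points.

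**Passing to $\mathbb R^3$.** The affine hull of any two objects among our segments and points has dimension at most 3. A generic linear map to $\mathbb R^3$ is injective on each of these finitely many hulls, so it preserves disjointness and incidence. Let $P$ be the image of the shattered set.

The projected segments of class $l$ are translates of a single segment. Enclose that segment in an ellipsoid $K_l$ thin enough that no new intersections or incidences arise among the corresponding translates. If a family does not use class $l$, translate $K_l$ far from everything else. ∎

### B Proof of Theorem 4

**Upper bound.** The bound 1 is immediate. Write $D=D(n,k)$ and $h_0=0$, so that a predictor with owner map $\pi$ takes the value $h_{\pi(t)}(x_t)$ at $x_t$.

Let $\Pi_0$ contain only the zero map. For $l\ge1$, let $\Pi_l$ be a $2^{-l}$-cover from Theorem 2, so that $\ln|\Pi_l|\le CkDl^2$. For each owner map $\pi$, choose $\pi_l\in\Pi_l$ within distance $2^{-l}$. Then $\pi_l=\pi$ once $2^{-l}<1/m$, and $\pi_l,\pi_{l-1}$ differ on at most $m_l=3\cdot2^{-l}m$ indices.

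Fix $\phi\in\Pi_l$ and $\psi\in\Pi_{l-1}$ whose set of disagreements $I$ has size at most $m_l$. Define

$$Z_{\phi,\psi}=\sup_{h_1,\dots,h_k\in\mathcal H}\ \sum_{t\in I}\sigma_t\big(h_{\phi(t)}(x_t)-h_{\psi(t)}(x_t)\big).$$

By (9), symmetry of the signs, and Cauchy–Schwarz,

$$\mathbb EZ_{\phi,\psi}\le\sum_{j=1}^k\Big(\sqrt{d_{\mathcal H}|I\cap\phi^{-1}(j)|}+\sqrt{d_{\mathcal H}|I\cap\psi^{-1}(j)|}\Big)\le2\sqrt{kd_{\mathcal H}m_l}.$$

The variable $Z_{\phi,\psi}$ depends only on the signs in $I$, and changing one of them changes it by at most 4. By the bounded differences inequality, $Z_{\phi,\psi}-\mathbb EZ_{\phi,\psi}$ is subgaussian with variance proxy $4m_l$. Taking the maximum over all such pairs,

$$\mathbb E\max_{\phi,\psi}Z_{\phi,\psi}\le C\sqrt{m_l}\,\big(\sqrt{kd_{\mathcal H}}+l\sqrt{kD}\big).$$

Telescope along $\pi_0,\pi_1,\dots$, sum over $l$, and divide by $m$. Since $\sum_l l2^{-l/2}$ converges, the result is $C\sqrt{k(d_{\mathcal H}+D)/m}$.

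**Lower bound.** Partition $\mathbb R^n$ into $d_{\mathcal H}$ parts according to the integer part of the first coordinate modulo $d_{\mathcal H}$. Let $\mathcal H$ consist of all $\pm1$-valued functions that are constant on each part. Cauchy–Schwarz gives (9).

Choose $k$ disjoint balls that each meet every part. With these holes, $\mathcal H\otimes^k\mathcal E_n$ realizes all $\pm1$ patterns on $kd_{\mathcal H}$ points. Since $\mathcal H$ contains the constant 1, Theorem 1 shows that it also realizes all $0/1$ patterns on at least $ckD$ points, with any unused holes placed far away.

Let $v$ be the size of the larger of these two sets, so that $v\ge ck(d_{\mathcal H}+D)$. Distribute the $m$ sample points as evenly as possible over $v'=\min(v,m)$ points of that set. At each location, the predictor can collect at least the positive part of the sum of the signs there. By Khintchine's inequality, this has expectation at least $c\sqrt{m/v'}$. Hence

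$$\mathcal R_m(\mathcal H\otimes^k\mathcal E_n)\ge c\sqrt{v'/m}\ge c\min\Big\{1,\sqrt{k(d_{\mathcal H}+D)/m}\Big\}.\qquad∎$$
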